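\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,times}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Detection Limits of Kendall's Tau for Gaussian Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the functional Kendall's tau test of Jadhav and Ma can gain if its squared norm is replaced by another function of the curve of pointwise Kendall coefficients. We work in the Gaussian functional linear model, with fully observed curves, known covariance and slope in the unit ball of $L^2$, and we measure the signal by the multiple correlation. In the worst case over the covariance, the rate cannot be improved. The squared norm has detection rate $n^{-1/4}$, and no measurable test that uses the responses only through the Kendall curve does better. We then fix a periodic stationary process whose spectrum decays regularly and at least exponentially, and consider tests that tolerate an error of $n^{-1}\log^4 n$ in the Kendall curve. For these we find the exact detection exponent. It is governed by where the correlation function first exceeds $2$ on the imaginary axis. It equals $1/4$ for the periodic squared exponential covariance and about $0.389$ for a spectrum proportional to $2^{-|k|}$. In these examples, a test that applies normal scores to the same ranks has rate $n^{-1/2}$ up to logarithms.
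\end{abstract}

\begin{center}\section{INTRODUCTION}\end{center}

A basic question about any rank test is what it costs when the data happen to be Gaussian. For two scalar variables, Kendall's tau costs little: its Pitman efficiency is $9/\pi^2$. \citet{JM} carry the method over to a scalar $Y$ and a random function $X$. They compute Kendall's tau between $Y$ and $X(t)$ at each $t$, and reject independence when the resulting curve has a large $L^2$ norm. They derive the null distribution, and in their simulations the test overtakes tests based on the functional linear model as the number of components of $X$ grows. The norm is only one way to use the Kendall curve. One could also weight the curve, project it on principal components, studentize it or take its maximum.

Several lines of work bear on what such changes can achieve. \citet{HMV} and \citet{Lei} give minimax tests for the functional linear model, which serve as our benchmark. \citet{Lu} study the power lost by regressing principal component scores on covariates. \citet{CD} show that the norm of a high-dimensional vector of Kendall coefficients gives a rate-optimal test when the signal is measured by the population coefficients themselves. The closest work is that of \citet{B64,B65}. He observed that coordinatewise Wilcoxon procedures can have arbitrarily small efficiency at nearly singular normal laws in dimension three or more, and our first construction uses this degeneracy. His results compare particular procedures, with the sample size tending to infinity before the law degenerates. They give neither a detection rate nor a bound for arbitrary functions of the rank statistics.

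In this article, we bound the power of tests that may use the curves $X_1,\dots,X_n$ freely but see the responses only through the Kendall curve. The model is Gaussian and linear, the covariance is known, and the slope has norm at most one. There are three results. First, the statistic of Jadhav and Ma has detection rate $n^{-1/4}$ for every covariance, and no such test has a better worst-case rate, even for smooth curves of rank three. The main step is a total variation bound for a vector of Kendall coefficients, conditional on the covariates. Second, for each periodic stationary process with a regular, at least exponentially decaying spectrum, we compute the best exponent attainable by tests that tolerate a perturbation of size $n^{-1}\log^4n$. We also show that some tolerance is necessary for this result. Third, pointwise normal scores have rate $n^{-1/2}$, up to logarithms, in both settings. The loss therefore comes from Kendall's kernel and not from ranking. For the periodic squared exponential covariance, a tolerant test based on Kendall's tau needs about the square of the sample size that normal scores need.

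The reason is that the Kendall curve is, to first order, a cross-covariance with $2\Phi(X(t))-1$ in place of $X(t)$, where $\Phi$ is the standard normal distribution function. This nonlinear map moves variance from the leading components of $X$ into directions where $X$ has almost none, and the added noise hides any signal there.

Section 2 sets up the testing problem and states the three theorems. Section 3 evaluates the rates in examples, and Section 4 discusses their scope. All proofs are collected in the Appendix.

\begin{center}\section{METHODOLOGY}\end{center}

\subsection{Tests Based on the Kendall Curve}

We observe independent copies $(Y_i,X_i)$, $i=1,\dots,n$, of $(Y,X)$ and write $\bX=(X_1,\dots,X_n)$. The norm and inner product are those of $L^2[0,1]$, and limits are as $n\to\infty$ unless stated otherwise.

\begin{assumption}\label{as1}
$X$ is a centered measurable Gaussian process on $[0,1]$, and $\sigma^2(t)=EX(t)^2\in(0,1]$ for almost every $t$.
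\end{assumption}

Let $K$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_k$. For $\|\beta\|\le1$, let $P_\beta$ denote the model
\begin{equation}\label{model}
Y=\langle\beta,X\rangle+\sqrt{1-\rho^2}\,e,\qquad \rho=\rho(\beta)=\langle\beta,K\beta\rangle^{1/2},
\end{equation}
where $e\sim N(0,1)$ is independent of $X$. Then $Y$ is standard normal and $\rho$ is its multiple correlation with $X$. We test
\[
H_0:\beta=0\qquad\text{vs.}\qquad H_1:\|\beta\|\le1,\ \rho(\beta)\ge\epsilon .
\]
The Kendall curve is
\[
\htau(t)=\binom n2^{-1}\sum_{i<j}\sgn(Y_i-Y_j)\,\sgn\{X_i(t)-X_j(t)\},
\]
and the statistic of \citet{JM} is $T=\|\htau\|^2/4$.

A \emph{test based on the Kendall curve} rejects with probability $\psi(\bX,\htau)$, where $\psi$ is any measurable function with values in $[0,1]$. It may depend on $n$, $\epsilon$ and $K$. This covers weighting, studentizing by the null covariance, projecting on sample principal components, and calibrating any of these by permutation. The \emph{risk at tolerance $\eta\ge0$} is
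\[
E_0\sup_{\|f-\htau\|\le\eta}\psi(\bX,f)\;+\;\sup_{\beta\in H_1}E_\beta\sup_{\|f-\htau\|\le\eta}\{1-\psi(\bX,f)\},
\]
and $R_n^\tau(\epsilon,\eta)$ is its infimum over $\psi$. At $\eta=0$ the risk is the usual sum of the two error probabilities. A test that ignores the data has risk $1$.

\begin{theorem}\label{thm1}
Let the tolerance be zero. All processes below satisfy Assumption \ref{as1}.
\begin{enumerate}
\item[(a)] For every process, the test that rejects when $\|\htau\|>\epsilon^2/\pi$ has risk at most $4\pi^2/(n\epsilon^4)$.
\item[(b)] If $n^{1/4}\epsilon_n\to0$, there is a sequence of processes, each of rank three and with infinitely differentiable paths, along which $R^\tau_n(\epsilon_n,0)\to1$.
\item[(c)] For each $a>1/2$ there is a single process with $\lambda_k\asymp k^{-2a}$ and the following property. If $n^{1/4}(\log n)^{a/2}\epsilon_n\to0$, then every sequence of tests that are functions of $\htau$ alone has risk at least $1-o(1)$.
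\end{enumerate}
\end{theorem}

Thus $T$ has the best worst-case rate among tests based on the Kendall curve. Part (c) shows that the usual polynomial eigenvalue condition does not improve the exponent for functions of $\htau$.

\begin{remark}\upshape
Jadhav and Ma compare the normalized statistic $nT/4$ with the upper $\alpha$ quantile of a weighted sum of $\chi^2_1$ variables. The estimated weights add up to at most $1/4$, so this quantile is at most $1/(4\alpha)$. By the bound in (a), their test has power tending to one uniformly over $H_1$ when $n^{1/4}\epsilon_n\to\infty$.
\end{remark}

\subsection{Stationary Functional Data}

The processes in Theorem \ref{thm1} are built to be difficult. We next show that the loss also occurs for standard smooth processes, and we compute its size.

\begin{assumption}\label{as2}
$X$ is a centered Gaussian process with $EX(s)X(t)=r(s-t)$, where $r(t)=\sum_{k\in\mathbb Z}\gamma_ke^{2\pi\mathrm ikt}$, $\gamma_k=\gamma_{-k}>0$ and $\sum_k\gamma_k=1$. As $k\to\infty$,
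\[
k^{-1}\log(1/\gamma_k)\to\ell\in(0,\infty],\qquad \log\gamma_{k+1}/\log\gamma_k\to1 .
\]
\end{assumption}

The second limit follows from the first when $\ell<\infty$. Let $M(y)=\sum_k\gamma_ke^{ky}\in[1,\infty]$, which is the series for $r$ evaluated at $\mathrm iy/(2\pi)$. Define
\begin{equation}\label{exponent}
y_*=\sup\{y\ge0:M(y)\le2\},\qquad \kappa=\frac{y_*}{\ell},\qquad \theta_*=\frac1{4-2\kappa}.
\end{equation}
Since $0<y_*<\infty$ and $y_*\le\ell$, we have $1/4\le\theta_*\le1/2$. We use the tolerance
\[
\eta_n=n^{-1}\log^4n .
\]
Replacing one subject can move $\htau$ by order $1/n$, so $\eta_n$ exceeds the influence of a single observation by only a logarithmic factor.

\begin{theorem}\label{thm2}
Let Assumption \ref{as2} hold and let $\theta>0$.
\begin{enumerate}
\item[(a)] If $\theta<\theta_*$, then $R^\tau_n(n^{-\theta},\eta_n)\to0$, and a function of $\htau$ alone achieves this.
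\item[(b)] If $\theta>\theta_*$, then $R^\tau_n(n^{-\theta},\eta_n)\to1$.
\item[(c)] If $\theta<1/2$, then $R^\tau_n(n^{-\theta},0)\to0$.
\end{enumerate}
\end{theorem}

The test in (a) combines $T$ with the largest studentized Fourier coefficient of $\htau$ among $O(\log n)$ frequencies. The number $2$ in \eqref{exponent} is the radius of convergence of $\arcsin(x/2)$, the function that turns $r$ into the limiting null covariance of $\htau$.

\begin{remark}\upshape
Part (c) shows that the tolerance cannot be dropped from (b) when $\theta_*<1/2$. When $X_i$ crosses $X_j$, the exact Kendall curve makes a jump of order $n^{-2}$. Someone who knows $\bX$ can read the order of $Y_i$ and $Y_j$ from this jump, and so can bypass Kendall's tau altogether. Theorem \ref{thm1} needs no tolerance.
\end{remark}

\subsection{Normal Scores}

Let $z_1,\dots,z_n$ be the expected order statistics of a standard normal sample. Let $R_i$ be the rank of $Y_i$, and let $R_i(t)$ be the rank of $X_i(t)$ among $X_1(t),\dots,X_n(t)$. The pointwise version of the classical Fisher--Yates statistic is
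\[
\hnu(t)=n^{-1}\sum_{i=1}^nz_{R_i}\,z_{R_i(t)} .
\]
It uses the same ranks as $\htau$. Define $R^\nu_n$ in the same way as $R^\tau_n$, with $\hnu$ in place of $\htau$.

\begin{theorem}\label{thm3}
Let Assumption \ref{as1} hold for a process that may depend on $n$, and let $d_n$ be the number of eigenvalues $\lambda_k\ge\epsilon_n^2/2$. If
\[
\frac{n\epsilon_n^2}{\sqrt{d_n}+\log^8n}\to\infty,
\]
then $R^\nu_n(\epsilon_n,\eta_n)\to0$, and a function of $\hnu$ alone achieves this.
\end{theorem}

For processes of rank three, and under Assumption \ref{as2}, the condition is $\epsilon_n\gg n^{-1/2}\log^4n$. So the tolerance is not by itself the cause of the slow rate in Theorem \ref{thm2}. When $\lambda_k\asymp k^{-2a}$, the condition is $\epsilon_n\gg n^{-2a/(4a+1)}$. This is the order of the minimax lower bound for unrestricted tests in \citet[Proposition 4.4]{HMV}.

\begin{center}\section{EXAMPLES}\end{center}

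We apply the theorems to three fixed processes.\\
\underline{Case 1}: $\gamma_k\propto p^{|k|}$ with $0<p<1$. Here $\ell=\log(1/p)$, and $M(y)=(1-p)^2/(1-2p\cosh y+p^2)$ for $0\le y<\ell$. Hence $\cosh y_*=(1+p)^2/(4p)$, and $1/4<\theta_*<1/2$.\\
\underline{Case 2}: $\gamma_k\propto e^{-bk^2}$ with $b>0$, the periodic squared exponential covariance. Here $\ell=\infty$, so $\theta_*=1/4$ for every $b$.\\
\underline{Case 3}: the process of Theorem \ref{thm1}(c) with $a=2$.

\begin{table}[h]
\centering
\caption{Exponent $\theta$ in the detection rate $n^{-\theta}$. The best Kendall test is taken in the sense of Theorem \ref{thm2}(a,b) for Cases 1 and 2, and of Theorem \ref{thm1}(c) for Case 3.}\label{tab}
\begin{tabular}{|l|ccc|}\hline
 & Statistic $T$ & Best Kendall test & Normal scores\\ \hline
Case 1, $p=0.1$ & $1/4$ & $0.406$ & $1/2$\\
Case 1, $p=0.5$ & $1/4$ & $0.389$ & $1/2$\\
Case 2 & $1/4$ & $1/4$ & $1/2$\\
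Case 3 & $1/4$ & $1/4$ & $4/9$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} lists the exponents. Only the entries for $T$ in Cases 1 and 2 need a further argument. For $\theta>1/4$, the cosine slope in the proof of Theorem \ref{thm2}(b) satisfies $n\|K\beta\|^2\to0$ and $\rho\to0$. By Proposition \ref{p1}(ii), $nT$ then has the same continuous limit law as under $H_0$, so no threshold on $T$ separates the hypotheses.

In Case 1 with $p=0.5$, a correlation $\epsilon$ requires about $\epsilon^{-4}$ subjects with $T$. The best tolerant use of the Kendall curve reduces this to about $\epsilon^{-2.57}$, and normal scores reduce it to about $\epsilon^{-2}$. In Cases 2 and 3, only the change of scores improves the exponent.

\begin{center}\section{Conclusion}\end{center}

With scalar Gaussian data, Kendall's tau costs a constant factor in sample size. We have shown that with Gaussian curves it can cost a power of the sample size. The squared norm of Jadhav and Ma is already the best use of the Kendall curve in terms of worst-case rate. For the stationary processes of Assumption \ref{as2}, formula \eqref{exponent} gives the exact improvement in exponent that is open to tolerant tests.

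Our results concern fully observed curves, and the tests in Theorems \ref{thm2} and \ref{thm3} use the true covariance. The lower bounds do not cover procedures that pair the responses with the curves again after forming $\htau$. Theorem \ref{thm3} relies on Gaussianity, and coordinatewise normal scores can themselves be very inefficient for other laws \citep{BJ}. We have not found the logarithmic factors at the exponent $\theta_*$, and we do not know whether Theorem \ref{thm2}(b) holds at tolerance zero for functions of $\htau$ alone.

\begin{center}\section*{Appendix}\end{center}

We begin with three propositions. The letters $C,c,c_1,\dots$ denote positive constants, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_S$ is the Hilbert--Schmidt norm, and $\mathcal I$ is an indicator. Let $g=2\Phi-1$, which is $1$-Lipschitz and bounded by $1$. Both $g$ and $\sgn$ act coordinatewise. If $N_1,N_2$ are jointly standard normal with correlation $x$, then
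\begin{equation}\label{arcsin}
E\sgn(N_1)\sgn(N_2)=\frac2\pi\arcsin x,\qquad Eg(N_1)g(N_2)=\frac2\pi\arcsin\frac x2 .
\end{equation}
We also use the decomposition of \citet{H48}. Let $U$ be a U-statistic of $n$ independent, identically distributed observations, with symmetric kernel $h$ of order two and centered first projection $h_1$. Then $U-EU=2n^{-1}\sum_ih_1(i)+U'$, the two terms are uncorrelated, and
\begin{equation}\label{hoeff}
E(U')^2\le\binom n2^{-1}Eh^2,\qquad \frac4nEh_1^2\le\var U\le\frac2nEh^2 .
\end{equation}
Let $q(t)=K\beta(t)/\sigma(t)$ be the correlation between $Y$ and $X(t)$, and let $x_i(t)=X_i(t)/\sigma(t)$.

\begin{proposition}\label{p1}
Under Assumption \ref{as1} and $P_\beta$, the following hold for almost every $t$.
\begin{enumerate}
\item[(i)] $E\htau(t)=(2/\pi)\arcsin q(t)$ and $\var\htau(t)\le2/n$.
\item[(ii)] If $\htau^0$ is computed with $e_i$ in place of $Y_i$, then $E\{\htau(t)-\htau^0(t)\}^2\le q(t)^2+4\rho/n$.
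\item[(iii)] $\htau(t)=2n^{-1}\sum_ig(Y_i)g(x_i(t))+\Delta(t)$, where $\{E\Delta(t)^2\}^{1/2}\le C\{q(t)^2+1/n\}$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof}\\
Part (i) follows from \eqref{arcsin} and \eqref{hoeff}. In (ii), the mean is at most $|q|$ in absolute value. The signs of $Y_1-Y_2$ and $e_1-e_2$ differ with probability $\pi^{-1}\arcsin\rho\le\rho/2$, so \eqref{hoeff} bounds the variance by $4\rho/n$.

For (iii), let $\Phi_q$ be the standard bivariate normal distribution function with correlation $q$. The uncentered first projection of Kendall's kernel at $(x,y)$ is
\[
g(x)g(y)+4\{\Phi_q(x,y)-\Phi_0(x,y)\}.
\]
The derivative of $\Phi_q$ in $q$ is the bivariate normal density, which is at most $\{2\pi(1-q^2)^{1/2}\}^{-1}$. So the second term is at most $|q|$ in absolute value, and $\var\Delta\le4q^2/n+\binom n2^{-1}$. Finally, $E\Delta=(2/\pi)\{\arcsin q-2\arcsin(q/2)\}=O(|q|^3)$. \done

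The next proposition is the main step for Theorem \ref{thm1}. A central limit theorem would not be enough, because an arbitrary test can use the fine lattice structure of the Kendall coefficients.

\begin{proposition}\label{p2}
Let $0<\delta\le1$, and let $Z=(Z^1,Z^2,Z^3)$ be Gaussian with standard normal coordinates and common correlation $(\delta^2-1)/2$. Put
\[
S=\frac{Z^1+Z^2+Z^3}{\sqrt3\,\delta},\qquad Y=\rho S+\sqrt{1-\rho^2}\,e,
\]
where $e\sim N(0,1)$ is independent of $Z$. For $n$ independent copies, let $\bZ=(Z_1,\dots,Z_n)$, and let $\htau\in\mathbb R^3$ hold the Kendall coefficients of $Y$ with the three coordinates. Suppose that $\delta=\delta_n$, $\rho_n\to0$ and $\sqrt n\rho_n\delta_n\to0$. Then the total variation distance between the laws of $(\bZ,\htau)$ at $\rho=\rho_n$ and at $\rho=0$ tends to zero.
\end{proposition}

\noindent\textbf{Proof}\\
The variable $S$ is standard normal, and $Y$ has correlation $\rho\delta/\sqrt3$ with each $Z^k$. Two facts hold uniformly in $\delta$. First, by \eqref{arcsin}, the smallest eigenvalue of the covariance matrix of $g(Z)$ is at least
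\begin{equation}\label{gap}
\frac13-\frac4\pi\arcsin\frac14>\frac1{100}.
\end{equation}
Second, each of the two constant patterns of $\sgn(Z_1-Z_2)$ has probability $1/8+(3/4\pi)\arcsin\{(\delta^2-1)/2\}\le1/8$. By symmetry, each of the other six has probability at least $1/8$.

The invertible linear map $Bs=(s_2+s_3,\,s_1+s_3,\,s_1+s_2)/2$ sends $\{\pm1\}^3$ into $\mathbb Z^3$, and it sends the six nonconstant patterns to the signed coordinate vectors. Define
\[
V=\sum_{i<j}\mathcal I(Y_i>Y_j)\,B\sgn(Z_i-Z_j)\in\mathbb Z^3 .
\]
Then $V$ equals $\frac12\binom n2B\htau$ plus a function of $\bZ$, so it suffices to compare the laws of $(\bZ,V)$. Let $\varphi_\rho(u)=E(e^{\mathrm iu\cdot V}\mid\bZ)$. In Steps 1 and 2 we find absolute constants $\rho_0,c,C$ such that
\begin{equation}\label{cf}
E|\varphi_\rho(u)|^2\le C\exp(-cn|u|^{2/3}),\qquad 0\le\rho\le\rho_0,\quad u\in[-\pi,\pi]^3 .
\end{equation}
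We may assume that $u\ne0$.

\emph{Step 1: one block.} For an interval $J$, let $Q_J$ be the following law of $(Z,Y,Y')$. The pair $(Z,Y)$ is conditioned on $Y\in J$, and $Y'$ is a conditionally independent copy of $Y$ given $Z$ under this conditioned law. Let $Q^0_J$ be the same law at $\rho=0$, under which $Z,Y,Y'$ are independent.

Let $L_\rho(s,y)$ be the density of $(S,Y)$ with respect to the product of its marginals, and let $\bar L_\rho(s)$ be its average over $y\sim N(0,1)$ conditioned on $J$. Then
\[
dQ_J/dQ_J^0=L_\rho(S,Y)L_\rho(S,Y')/\bar L_\rho(S).
\]
As $\rho\to0$, $L_\rho\to1$ uniformly on compact sets. Hence the total variation distance between $Q_J$ and $Q_J^0$ tends to zero, uniformly in $\delta$ and in $J\subset[-1,1]$.

Take $m\ge2$ independent triples from $Q_J$ and set $D_J=\sum_{i<j}h(i,j)$, where
\[
h(i,j)=\tfrac12\{\sgn(Y_i-Y_j)-\sgn(Y_i'-Y_j')\}\;u\cdot B\sgn(Z_i-Z_j).
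\]
This kernel is symmetric, has mean zero, and is bounded by $\sqrt3|u|$. For the rest of this step let $J\subset[-1,1]$. Under $Q^0_J$ the first projection is $\frac12(U-U')\,u\cdot Bg(Z)$, where $U,U'$ are uniform on $[-1,1]$ and $U,U',Z$ are independent. By \eqref{gap}, its variance is at least $c|u|^2$. This variance equals $Eh(1,2)h(1,3)$, so for small enough $\rho_0$ it is at least $c|u|^2/2$ under $Q_J$. Changing one triple changes $D_J$ by at most $2\sqrt3m|u|$. With $x=m^3|u|^2$, \eqref{hoeff} and the bounded differences inequality therefore give
\[
ED_J^2\ge c_1x,\qquad ED_J^4\le C_1x^2 .
\]
Since $\cos y\le1-y^2/2+y^4/24$, we get $E\cos D_J\le1-c_1x/4$ whenever $x\le x_0=6c_1/C_1$.

Now choose $m=\max\{2,\lfloor(x_0/|u|^2)^{1/3}\rfloor\}$. If $8|u|^2\le x_0$, then $x_0/8\le x\le x_0$. Otherwise $m=2$, and some coordinate satisfies $(x_0/24)^{1/2}\le|u_k|\le\pi$. In that case $|D_J|=|u_k|$ with probability at least $1/8$ under $Q_J^0$, and at least $1/16$ under $Q_J$ if $\rho_0$ is small. In both cases,
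\begin{equation}\label{block}
E\cos D_J\le1-c_2,\qquad m+1\le C|u|^{-2/3},
\end{equation}
with an absolute constant $c_2\in(0,1)$.

\emph{Step 2: many blocks.} Mark the subjects whose response rank is a multiple of $m+1$. Call the $m$ subjects between two consecutive marked subjects a block, and attach to it the interval $J$ between the two marked responses. Let $\mathcal F$ be generated by the membership of each block and by the labels and responses of all subjects outside the blocks. Given $\mathcal F$, the subjects in the blocks are independent, and each has the law of $(Z,Y)$ conditioned on $Y$ lying in the interval of its block.

The order of two responses that are not in a common block is $\mathcal F$-measurable. So, given $(\mathcal F,\bZ)$, the vector $V$ is a constant plus independent contributions from the blocks. The squared modulus of the conditional characteristic function of one contribution lies in $[0,1]$. It depends on $\bZ$ only through that block, and its mean given $\mathcal F$ is $E\cos D_J$. Jensen's inequality and \eqref{block} yield
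\[
E|\varphi_\rho(u)|^2\le E\big|E(e^{\mathrm iu\cdot V}\mid\mathcal F,\bZ)\big|^2\le E(1-c_2)^N,
\]
where $N$ counts the blocks with $J\subset[-1,1]$. With probability at least $1-e^{-cn}$, at least $n/2$ responses lie in $[-1,1]$, and then $N\ge n/(2m+2)-2$. This proves \eqref{cf}.

\emph{Step 3: total variation.} Let $\rho=\rho_n$, and let $V^0$ be computed from $\bZ$ and $e_1,\dots,e_n$. The bivariate bound in Proposition \ref{p1}(ii) gives
\[
E|V-V^0|^2\le Cn^4(\rho^2\delta^2+\rho/n)=o(n^3).
\]
Hence $E|(\varphi_\rho-\varphi_0)(n^{-3/2}v)|^2\to0$ for each fixed $v\in\mathbb R^3$. By \eqref{cf}, this quantity is at most $C\exp(-c|v|^{2/3})$ on $n^{3/2}[-\pi,\pi]^3$. Let $p_\rho$ be the conditional mass function of $V$ given $\bZ$. Parseval's identity and dominated convergence give
\[
E\sum_{v\in\mathbb Z^3}\{p_\rho(v)-p_0(v)\}^2=(2\pi)^{-3}\int_{[-\pi,\pi]^3}E|\varphi_\rho-\varphi_0|^2\,du=o(n^{-9/2}).
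\]
Fix $\omega\ge1$. Given $\bZ$, the event $|\htau|\le\omega/\sqrt n$ corresponds to at most $C\omega^3n^{9/2}$ values of $V$. At $\rho=0$ its complement has probability at most $6/\omega^2$. By the Cauchy--Schwarz inequality, the total variation distance is
\[
E\sum_v\{p_0(v)-p_\rho(v)\}_+\le6/\omega^2+o(1).
\]
Letting $\omega\to\infty$ completes the proof. \done

Under Assumption \ref{as2}, the process $g(X)$ is stationary with covariance $(2/\pi)\arcsin(r/2)$. Let $s_k$ be the Fourier coefficients of this covariance. We find their decay by the supermultiplicativity argument that is standard for Green's functions of killed random walks.

\begin{proposition}\label{p3}
Under Assumption \ref{as2}, $0<s_k\le e^{-y_*|k|}$ for all $k$. As $k\to\infty$, $k^{-1}\log s_k\to-y_*$, and hence $s_k=\gamma_k^{\kappa+o(1)}$.
\end{proposition}

\noindent\textbf{Proof}\\
Write $(2/\pi)\arcsin(x/2)=\sum_{j\text{ odd}}b_jx^j$. Here $b_j>0$, $b_j^{1/j}\to1/2$ and $\sum b_j2^j=1$. Let $\gamma^{*j}$ be the $j$-fold convolution of $\gamma$ on $\mathbb Z$. Then
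\[
s_k=\sum_{j\text{ odd}}b_j\gamma^{*j}_k,\qquad \sum_k\gamma_k^{*j}e^{ky}=M(y)^j .
\]
Monotone convergence gives $M(y_*)\le2$, so $\sum_ks_ke^{ky_*}\le1$. As $s_k=s_{-k}$, the upper bound follows.

For the lower bound, fix $y>y_*$ and choose $0<\zeta<1/2$ with $\zeta M(y)>1$. Let $w_k=\sup\zeta^j\gamma_k^{*j}$, where the supremum is over even $j\ge2$. Then $0<w_k\le1$ and $w_{k+k'}\ge w_kw_{k'}$. By Fekete's lemma, $k^{-1}\log w_k$ has a limit $-y'$. If $y'>y$, then $\sum_{k\in\mathbb Z}w_ke^{ky}$ is finite. This is impossible, because the sum is at least $\{\zeta M(y)\}^j$ for every even $j\ge2$. So $y'\le y$.

For even $j\ge2$ we have $s_k\ge b_{j+1}\gamma_0\gamma_k^{*j}\ge c\,\zeta^j\gamma_k^{*j}$, with $c$ independent of $j$ and $k$. Thus $s_k\ge cw_k$, and $\liminf k^{-1}\log s_k\ge-y$. Now let $y\downarrow y_*$. \done

\noindent\textbf{Proof of Theorem \ref{thm1}}:

(a) By Proposition \ref{p1}(i), and because $\sigma\le1$ and $\|\beta\|\le1$,
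\begin{equation}\label{norm}
\|E\htau\|\ge\frac2\pi\|q\|\ge\frac2\pi\|K\beta\|\ge\frac2\pi\rho^2,\qquad E\|\htau-E\htau\|^2\le\frac2n .
\end{equation}
Also $E_0\htau=0$. Either error therefore requires $\|\htau-E\htau\|\ge\epsilon^2/\pi$, which has probability at most $2\pi^2/(n\epsilon^4)$.

(b) Fix an infinitely differentiable function on $\mathbb R$ that takes values in $(0,1]$ on $(0,1)$ and vanishes elsewhere. Given an interval $I$, let $f_1,f_2,f_3$ be its copies on the three thirds of $I$, obtained by an affine change of the argument. Their common norm $A$ is a constant multiple of $|I|^{1/2}$. With $Z$ as in Proposition \ref{p2}, set
\begin{equation}\label{gadget}
X=\sum_{k=1}^3Z^kf_k,\qquad \beta=\frac{f_1+f_2+f_3}{\sqrt3A}.
\end{equation}
Then $\|\beta\|=1$ and $\langle\beta,X\rangle=A\delta S$, so $\rho=A\delta$. The nonzero eigenvalues are $A^2\delta^2$ and, twice, $A^2(3-\delta^2)/2$. Inside the $k$th third of $I$, the Kendall curve equals the Kendall coefficient of $Y$ with $Z^k$.

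Take $I=[0,1]$ and $\delta=\epsilon_n/A$, which is at most $1$ for large $n$. Then $\rho=\epsilon_n\to0$ and $\sqrt n\rho\delta=\sqrt n\epsilon_n^2/A\to0$. The risk of any test is at least one minus the total variation distance in Proposition \ref{p2}.

(c) Partition $[0,1)$ into intervals $I_l$, $l\ge1$, with lengths proportional to $l^{-2a}$. On these intervals place independent processes \eqref{gadget} with $\delta_l=2^{-l}$. Then $A_l$ is proportional to $l^{-a}$. The $l$th interval contributes two eigenvalues of order $l^{-2a}$ and one smaller eigenvalue, so $\lambda_k\asymp k^{-2a}$.

Increasing $\epsilon_n$ can only lower the risk, so we may assume $\epsilon_n\ge1/n$. Take the largest $l$ with $\rho_l=A_l2^{-l}\ge\epsilon_n$, and the slope \eqref{gadget} on $I_l$. Then $\rho_l\asymp\epsilon_n$ and $l=O(\log n)$, so $\sqrt n\rho_l\delta_l=\sqrt n\rho_l^2/A_l\to0$. Proposition \ref{p2} applies to the restriction of $\htau$ to $I_l$.

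The restrictions of $X_1,\dots,X_n$ to the complement of $I_l$ are exchangeable, and they are independent of the responses and of the curves on $I_l$. So the restriction of $\htau$ to the complement is independent of its restriction to $I_l$, and it has the same law under $P_0$ and $P_\beta$. It adds nothing to the total variation distance. \done

\noindent\textbf{Proof of Theorem \ref{thm2}}:

Put $\epsilon=n^{-\theta}$. Constants may depend on the process and on $\theta$.

(a) Write $f_k$ for the Fourier coefficients of a function $f$. The set $\mathcal K=\{k:\gamma_k\ge\epsilon^2/2\}$ has $O(\log n)$ elements. Let $t_k=(s_k/n)^{1/2}\log n+2\eta_n$. Reject at $f$ if
\[
\|f\|>n^{-1/2}\log n\qquad\text{or}\qquad |f_k|>t_k\ \text{ for some }k\in\mathcal K .
\]
The following statements hold with probability tending to one, uniformly in $\beta$, and simultaneously for all $f$ within $\eta_n$ of $\htau$. By \eqref{norm}, the first criterion does not reject under $H_0$, and it does reject if $\|q\|>4n^{-1/2}\log n$.

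Suppose then that $\|q\|\le4n^{-1/2}\log n$, which includes $H_0$. Let $\Lambda$ be $2n^{-1}\sum_ig(Y_i)g(X_i)$ minus its mean. By Proposition \ref{p1}(iii) and \eqref{arcsin},
\[
E\int\Big|\htau-\frac2\pi q-\Lambda\Big|\,dt\le C(\|q\|^2+1/n)=o(\eta_n).
\]
Since $|g(Y)|\le1$, we also have $E|\Lambda_k|^2\le4s_k/n$. Markov's inequality and a union bound over $\mathcal K$ show that
\[
|f_k-(2/\pi)\gamma_k\beta_k|\le t_k\qquad\text{for all }k\in\mathcal K .
\]
In particular, the test does not reject under $H_0$.

Under $H_1$, the frequencies outside $\mathcal K$ contribute at most $\epsilon^2/2$ to $\rho^2=\sum_k\gamma_k|\beta_k|^2$. So some $k\in\mathcal K$ has $\gamma_k|\beta_k|^2\ge c\epsilon^2/\log n$. Choose $\kappa'<\kappa$, possibly negative, with $\theta(4-2\kappa')<1$. Proposition \ref{p3} gives $s_k\le C\gamma_k^{\kappa'}$. Using $\gamma_k\ge\epsilon^2/2$ and $\theta<1/2$, we obtain
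\[
\frac{t_k^2}{\gamma_k^2|\beta_k|^2}\le C(\log n)^9\Big\{\frac1{n\epsilon^{4-2\kappa'}}+\frac1{n^2\epsilon^4}\Big\}\to0 .
\]
Hence $|f_k|>t_k$, and the test rejects.

(b) Let $k$ be the largest integer with $\gamma_k\ge\epsilon^2$. By Assumption \ref{as2}, $k\to\infty$, $k=O(\log n)$ and $\gamma_k=n^{-2\theta+o(1)}$. Take $\beta(t)=\sqrt2\cos(2\pi kt)$. Then $\rho^2=\gamma_k$ and $q=\gamma_k\beta$, so $\beta$ belongs to $H_1$. By Proposition \ref{p3},
\begin{equation}\label{small}
n\rho^4=n\gamma_k^2\le n\gamma_k^2/s_k=n^{1-\theta(4-2\kappa)+o(1)}\to0 .
\end{equation}

\emph{Step 1: reduction to a sum in low dimension.} Let $\Pi$ project onto the real trigonometric polynomials of degree at most $k'=\max\{k,\lceil y_*^{-1}\log n\rceil\}$. This space has dimension $d=2k'+1\asymp\log n$. Put
\[
G_i=\Pi g(X_i),\qquad L=\sum_ig(Y_i)G_i,\qquad \Sigma=E\,G_1\otimes G_1 .
\]
Then $\|G_i\|\le1$ and $\Sigma\beta=s_k\beta$. Consider the part of $2n^{-1}\sum_ig(Y_i)g(X_i)$ removed by $\Pi$. Its total variance is at most $4n^{-1}\sum_{|j|>k'}s_j=O(n^{-2})$. Its mean has norm $O(\gamma_k^3)$, by \eqref{arcsin} and $\Pi q=q$. Together with Proposition \ref{p1}(iii) and \eqref{small}, this gives
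\begin{equation}\label{lin}
E\|\htau-2L/n\|^2=O(n^{-2})\qquad\text{under both }P_0\text{ and }P_\beta .
\end{equation}

\emph{Step 2: Gaussian approximation given $\bX$.} Let $S_i=\langle\beta,X_i\rangle/\rho$, which is standard normal. Let $m_i$ and $v_i$ be the mean and variance of $g(Y_i)$ given $\bX$ under $P_\beta$. Comparing $Y_i$ with $(1-\rho^2)^{1/2}e_i$ and with $e_i$ shows that
\[
|m_i|\le\rho|S_i|,\qquad |v_i-1/3|\le C\rho(1+|S_i|).
\]
Under $P_0$ the mean and variance are $0$ and $1/3$. On the range of $\Pi$, define $\mathcal N_0=N(0,\Omega_0)$ and $\mathcal N_1=N(\mu,\Omega_1)$, where
\[
\mu=\sum_im_iG_i,\qquad \Omega_0=\frac13\sum_iG_i\otimes G_i+\frac{d^2}3\mathrm{Id},\qquad \Omega_1=\sum_iv_iG_i\otimes G_i+\frac{d^2}3\mathrm{Id}.
\]

We use Theorem 1.1 of \citet{Z87} in its coupling form. A sum of independent centered vectors in $\mathbb R^d$, each of norm at most $b$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds a given $x>0$ with probability at most $Cd^{5/2}\exp\{-x/(Cd^{5/2}b)\}$. Here $C$ is absolute.

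Apply this given $\bX$, with $b=2$ and $x=\log^3n$. Then add an independent $N(0,d^2\mathrm{Id}/3)$ vector, whose norm is $O_P(d^{3/2})$. This couples $L$, within $o_P(n\eta_n)$, with a vector of conditional law $\mathcal N_0$ under $P_0$ and $\mathcal N_1$ under $P_\beta$. The law of $\bX$ is the same under both hypotheses. By \eqref{lin}, uniformly over $\psi$, the risk is at least
\[
E\!\int\psi(\bX,2f/n)\,d\mathcal N_0(f)+E\!\int\{1-\psi(\bX,2f/n)\}\,d\mathcal N_1(f)-o(1).
\]
It remains to show that the total variation distance between $\mathcal N_0$ and $\mathcal N_1$ tends to zero in probability.

\emph{Step 3: comparison of the Gaussian laws.} The operator $F=\Omega_0^{-1/2}\Omega_1\Omega_0^{-1/2}-\mathrm{Id}$ has operator norm at most $\max_i|3v_i-1|=O_P(\rho\sqrt{\log n})$. Hence $\|F\|_S=O_P(\rho\log n)=o_P(1)$.

Let $\Omega=3E\Omega_0=n\Sigma+d^2\mathrm{Id}$. We have $E\|\Omega^{-1/2}G_1\|^2\le d/n$ and $\|\Omega^{-1/2}G_1\|^2\le d^{-2}$, so $E\|\Omega^{-1/2}G_1\|^4\le1/(nd)$. Therefore
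\[
E\|\Omega^{-1/2}(3\Omega_0-\Omega)\Omega^{-1/2}\|_S^2\le1/d\to0,
\]
and $\Omega_0\succeq\Omega/6$ with probability tending to one. By the Cauchy--Schwarz inequality and \eqref{small},
\[
E\|\Omega^{-1/2}(\mu-E\mu)\|^2\le n\rho^2E\big(S_1^2\|\Omega^{-1/2}G_1\|^2\big)\le(3n\rho^4/d)^{1/2}\to0 .
\]
By \eqref{arcsin}, $E\mu=(2n/\pi)\Pi\arcsin(q/2)=n\gamma_k\beta/\pi+O(n\gamma_k^3)$. Since $\Omega\succeq\mathrm{Id}$ and $\Omega\beta=(ns_k+d^2)\beta$, \eqref{small} gives
\[
\|\Omega^{-1/2}E\mu\|\le(n\gamma_k^2/s_k)^{1/2}+O(n\gamma_k^3)\to0 .
\]
Thus $\|\Omega_0^{-1/2}\mu\|=o_P(1)$. When $\|F\|_S\le1/2$, twice the Kullback--Leibler divergence of $\mathcal N_1$ from $\mathcal N_0$ is
\[
\operatorname{tr}F-\log\det(\mathrm{Id}+F)+\|\Omega_0^{-1/2}\mu\|^2\le\|F\|_S^2+\|\Omega_0^{-1/2}\mu\|^2 .
\]
Pinsker's inequality completes the proof of (b).

(c) The paths of $X$ are smooth. Bulinskaya's lemma \citep[see][]{AW} states that a continuously differentiable process from an interval to $\mathbb R^2$, whose values have uniformly bounded densities, almost surely avoids the origin. Hence all zeros of the differences $X_i-X_j$ are simple, and no two pairs share a zero. So $\htau$ is a step function, and $(\bX,\htau)$ determines $\sgn(Y_i-Y_j)$ whenever $X_i-X_j$ has a zero in $(0,1)$.

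Split the sample into $\lfloor n/2\rfloor$ disjoint pairs. The difference within a pair, divided by $\sqrt2$, is a copy $(\widetilde Y,\widetilde X)$ of $(Y,X)$. The event $\mathcal E=\{\widetilde X(1/4)\widetilde X(3/4)<0\}$ has a fixed positive probability. Let $\xi$ hold the standardized principal component scores of $\widetilde X$ for the $O(\log n)$ eigenvalues above $n^{-2}$. The vector $W=\mathcal I(\mathcal E)\sgn(\widetilde Y)\xi$ is a function of $(\bX,\htau)$, with $E_0W=0$ and $E|W|^2=O(\log n)$.

Under $H_1$, put $S=\langle\beta,\widetilde X\rangle/\rho$ and $w=E\widetilde Y\xi$. Then $|w|\le\rho$ and $E(\rho S-w\cdot\xi)^2\le n^{-2}$. Concavity of $g$ on $[0,\infty)$ gives
\[
S\,E(\sgn\widetilde Y\mid\widetilde X)=|S|\,g\big(\rho|S|/\sqrt{1-\rho^2}\big)\ge\rho|S|g(|S|).
\]
As $S$ is standard normal, $E\{\mathcal I(\mathcal E)|S|g(|S|)\}\ge c$, where $c>0$ depends only on $P(\mathcal E)$. So $w\cdot EW\ge c\rho^2-1/n$, and $|EW|\ge c\epsilon/2$ for large $n$. Reject when the average of the vectors $W$ has norm above $c\epsilon/4$. By Chebyshev's inequality, the risk is $O\{\log n/(n\epsilon^2)\}\to0$. \done

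\noindent\textbf{Proof of Theorem \ref{thm3}}:

We compare $\hnu$ with $\widehat q(t)=n^{-1}\sum_iY_ix_i(t)$, which satisfies $E\|\widehat q-q\|^2\le2/n$. Write $\bY=(Y_i)_i$ and $\mathbf x(t)=(x_i(t))_i$, and let
\[
\mathbf u=(z_{R_i}-Y_i)_i,\qquad \mathbf u(t)=(z_{R_i(t)}-x_i(t))_i .
\]
Both $E|\mathbf u|^2$ and $E|\mathbf u(t)|^2$ equal the sum of the variances of the normal order statistics. This sum is at most $n$ times the expected squared $2$-Wasserstein distance between $N(0,1)$ and its empirical measure, and that expectation is $O(n^{-1}\log\log n)$ \citep[Corollary 6.14]{BL}. We use only that the sum is $O(\log n)$. We have
\[
n\{\hnu(t)-\widehat q(t)\}=\bY\cdot\mathbf u(t)+\mathbf x(t)\cdot\mathbf u+\mathbf u\cdot\mathbf u(t).
\]
Given $\mathbf x(t)$, the vector $\bY$ has law $N(q(t)\mathbf x(t),\{1-q(t)^2\}\mathrm{Id})$. Hence
\[
E\{\bY\cdot\mathbf u(t)\}^2\le q(t)^2E\{|\mathbf x(t)|^2|\mathbf u(t)|^2\}+E|\mathbf u(t)|^2\le C\{nq(t)^2+1\}\log n .
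\]
For the last step, split on the event $|\mathbf x(t)|^2>2n$. It has exponentially small probability, and on it $|\mathbf u(t)|\le2|\mathbf x(t)|$, because $\sum z_i^2\le n$. The second term obeys the same bound by symmetry. By the Cauchy--Schwarz inequality, the $L^2$ norm of the third term has mean $O(\log n)$. Thus
\begin{equation}\label{ns}
E\|\hnu-\widehat q\|\le C\big\{\|q\|(n^{-1}\log n)^{1/2}+n^{-1}\log n\big\}.
\end{equation}

Write $d=d_n$ and $\epsilon=\epsilon_n$. We may assume $d\ge1$, since otherwise $H_1$ is empty. As $\sum\lambda_k\le1$, we have $d\le2/\epsilon^2\le n$ for large $n$. Define
\[
Q(f)=\Big\{n\sum_{k\le d}\frac{\langle\sigma f,\phi_k\rangle^2}{\lambda_k}\Big\}^{1/2},\qquad \omega_n=\frac{(d+n\epsilon^2/2)^{1/2}-d^{1/2}}2 .
\]
The hypothesis implies $\omega_n\to\infty$. Reject at $f$ if $\|f\|>n^{-1/2}\log n$ or $Q(f)>\sqrt d+\omega_n$. The statements below hold with probability tending to one, uniformly in $\beta$ and in $f$ within $\eta_n$ of $\hnu$.

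By \eqref{ns}, the first criterion does not reject under $H_0$, and it does reject if $\|q\|>2n^{-1/2}\log n$. If $\|q\|\le2n^{-1/2}\log n$, then \eqref{ns} gives $\|f-\widehat q\|\le2\eta_n$. Since $Q$ is a seminorm,
\[
|Q(f)-Q(\widehat q)|\le2\sqrt{2n}\,\eta_n/\epsilon\to0 .
\]
Now $Q(\widehat q)=n^{-1/2}|\sum_iY_i\xi_i|$, where $\xi_i=(\langle X_i,\phi_k\rangle/\sqrt{\lambda_k})_{k\le d}$. Let $w=EY_1\xi_1$, so that $|w|\le1$. Given $\bY$, the vector $\sum_iY_i\xi_i/|\bY|$ has law $N(|\bY|w,\mathrm{Id}-ww^{T})$, and $|\bY|=\sqrt n+O_P(1)$. Its component along $w$ (along any fixed direction if $w=0$) is $\sqrt n|w|+O_P(1)$. Its orthogonal part has norm $\sqrt d+O_P(1)$. Using $d\le n$, we conclude that
\[
Q(\widehat q)=(d+n|w|^2)^{1/2}+O_P(1).
\]
Under $H_0$ we have $w=0$, so the test does not reject. Under $H_1$,
\[
|w|^2=\sum_{k\le d}\lambda_k\langle\beta,\phi_k\rangle^2\ge\rho^2-\epsilon^2/2\ge\epsilon^2/2 .
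\]
Hence $Q(\widehat q)\ge\sqrt d+2\omega_n-O_P(1)$, and the test rejects. \done

\end{document}
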